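# Recovering the principal space of irregularly sampled curves without assumptions on the scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reduced-rank $t$ estimators for sparse functional data are Fisher consistent when component scores and measurement errors are jointly spherical. We remove every assumption on the scores, which may be dependent, skewed, discrete or without moments. The parameter that remains meaningful is the affine space generated by the mean and the $d$ components. We recover this space, and $d$ itself, by a functional built from bounded statistics. For independent symmetric errors of unknown distribution it needs $\lceil 2(d+1)/3\rceil$ measurements per curve, and no functional succeeds with fewer. One more measurement covers all conditionally spherical errors. The sample version is consistent and stable under contamination.

## 1. Introduction

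Longitudinal studies often record each subject at a few irregular times, so the main modes of variation must be learned by pooling many incomplete trajectories. Pooled covariances do this well unless some trajectories are extreme. To resist such curves, Gervini (2009) fitted a reduced-rank $t$-model. His Theorem 1 shows that the fit is Fisher consistent for the mean and the principal components if scores and errors have a joint spherical distribution.

This hypothesis excludes many populations for which robust methods are wanted. In a diabetes study, patients with poor control deviate upward, so the scores are skewed. In traffic data, working days and holidays form separate groups. The hypothesis also excludes independent errors unless they are normal.

We ask what can be recovered if nothing is assumed about the scores, and how many measurements it takes. For a model with $d$ components the answer is governed by
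$$
m^*(d)=\left\lceil \frac{2(d+1)}{3}\right\rceil .
$$
For instance, two measurements per curve identify two-dimensional models, four identify five-dimensional models, and six identify eight-dimensional models. In each case the next dimension fails. At these sizes a typical candidate space interpolates every observed curve exactly, so residuals are of no help. Covariances need not exist.

Section 2 describes the model and earlier work, and Section 3 defines the estimators. Section 4 states the results, which Section 5 illustrates. Section 6 lists what remains open. All proofs are in the Appendix.

## 2. Functional data models

Let $X$ be a random element of $C[0,1]$. For each curve we observe $(\mathbf t,\mathbf x)$, where
$$
x_j=X(t_j)+e_j,\qquad j=1,\dots,m. \tag{1}
$$
Unless stated otherwise, $m\ge2$. The vector $\mathbf t$ is independent of $(X,\mathbf e)$ and has a density on $[0,1]^m$ that is bounded away from zero. We denote the distribution of $(\mathbf t,\mathbf x)$ by $F_0$. The errors satisfy one of two conditions.

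- **(I)** The $e_j$ are i.i.d., symmetric about zero and independent of $X$.
- **(S)** $(X,\mathbf O\mathbf e)$ has the same distribution as $(X,\mathbf e)$ for every orthogonal matrix $\mathbf O$.

In both cases the error distribution is unknown and need not have moments. Under (S) the size of the errors may depend on the curve in any way.

The *principal space* $\mathcal A_0$ is the smallest closed affine subspace that contains $X$ almost surely. Its dimension $d_0$ may be infinite. If $d_0=d<\infty$, we have the reduced-rank model [James, Hastie and Sugar (2000)]
$$
X(t)=\mu(t)+\sum_{k=1}^d\lambda_k^{1/2}z_k\phi_k(t),\qquad \mathcal A_0=\mu+\operatorname{span}(\phi_1,\dots,\phi_d), \tag{2}
$$
with $\phi_k$ orthonormal in $L^2$ and $\lambda_k>0$. When the distribution of $\mathbf z$ is unrestricted, any change of origin or basis within $\mathcal A_0$ can be absorbed into $\mathbf z$. Thus $\mathcal A_0$ is all that can be identified about $(\mu,\phi_k,\lambda_k)$, even from complete curves.

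If second moments exist, two measurements per curve determine the covariance function; see Yao, Müller and Wang (2005) and, for minimax theory, Yan and Yao (2026). Without moments, the closest results are those of Gervini (2009) and of Boente and Salibián-Barrera (2021), which rest on elliptical symmetry. The Kendall function of Zhong et al. (2022) is normalized by distances between whole curves, which a bounded number of measurements does not supply. Shao and Yao (2023) allow general distributions, but their components belong to a nonlinear transform of $X$ and need not span the original space. For noiseless data, Pimentel-Alarcón, Boston and Nowak (2015) identify a $d$-dimensional subspace from its projections on sets of $d+1$ coordinates.

There is also a related line of work in probability. Simons (1977) showed that the univariate marginals of three variables do not determine the expectation of their sum; see also Puccetti et al. (2019). Whitmeyer (2026) treats this question for $m$-dimensional marginals, where splitting the coordinates into two groups gives the positive result. We must instead decide whether a sum is degenerate, which leads to three groups. We know of no earlier result giving the threshold $m^*(d)$.

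## 3. Reduced-rank estimators based on three contrasts

Two linear combinations of values of $X$ that coincide on $\mathcal A_0$ have the same distribution. This can be checked even if the two are never observed on the same subject. Our criterion compares three such combinations.

Put $\bar m=m$ under (I) and $\bar m=m-1$ under (S). Let $\bar d=\lfloor3\bar m/2\rfloor-1$, so that
$$
d\le\bar d\quad\Longleftrightarrow\quad \bar m\ge m^*(d).
$$
A *frame* is a tuple $\boldsymbol\varphi=(\mu,\phi_1,\dots,\phi_d)$ of continuous functions with orthonormal $\phi_k$. Its space is $\mathcal A_{\boldsymbol\varphi}=\mu+\operatorname{span}(\phi_1,\dots,\phi_d)$. Take a frame with $0\le d\le\bar d$ and set $N=d+1$. For $\mathbf s\in[0,1]^N$ define the cofactors $\mathbf c=(c_1,\dots,c_N)$ by
$$
\sum_{j=1}^Nc_jf(s_j)=\det\big[f(s_j),\phi_1(s_j),\dots,\phi_d(s_j)\big]_{j=1}^N\quad\text{for all functions } f. \tag{3}
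$$

Partition $\{1,\dots,N\}$ into sets $I_1,I_2,I_3$, each with at least $\lfloor N/3\rfloor$ elements. The complement of each has at most $m^*(d)\le\bar m$ elements. Let $\mathbf a=(a_1,a_2)\in\mathbb R^2$ and $a_3=0$. For $r=1,2,3$, let $\mathbf t_r$ list the points $s_j$ with $j\notin I_r$. Let $\mathbf u_r$ list the corresponding coefficients $(a_l-a_r)c_j$, where $l$ is determined by $j\in I_l$. Pad both lists with zeros to length $\bar m$.

The data enter only through $g(\mathbf t,\mathbf v)=\mathrm E(e^{i\mathbf v^T\mathbf x}\mid\mathbf t)$. Under (1) this function has a unique jointly continuous version, which is the one we use.

Under (I), define
$$
G_r=e^{-i\mathbf u_r^T\mu(\mathbf t_r)}g(\mathbf t_r,\mathbf u_r),\qquad 
E_r=\prod_{j=1}^m g\big(\mathbf 0,(u_{rj},-u_{rj},0,\dots,0)\big),
$$
$$
D_r=G_r^2E_3-G_3^2E_r .
$$
The factors $E_r$ extract the error distribution from replicates, as in Delaigle, Hall and Meister (2008). We never divide by them.

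Under (S), the spare measurement is used to give the three contrasts the same amount of noise. For $y\ge0$ let
$$
\mathbf v_r=(u_{r1}/2+\omega_r,\ u_{r1}/2-\omega_r,\ u_{r2},\dots,u_{r\bar m}),
$$
where $\omega_r\ge0$ is chosen so that $\|\mathbf v_r\|=y+\max_l\|\mathbf u_l\|$. Define
$$
G_r=e^{-i\mathbf u_r^T\mu(\mathbf t_r)}g\big((t_{r1},\mathbf t_r),\mathbf v_r\big),\qquad D_r=G_r-G_3 .
$$

In either case the criterion is
$$
Q(\boldsymbol\varphi,F)=\int(|D_1|+|D_2|)\,d\pi(\mathbf s,\mathbf a,y), \tag{4}
$$
where $\pi$ is a fixed probability measure with positive density on $[0,1]^N\times\mathbb R^2\times[0,\infty)$. We define $\mathcal A(F)$ as the space of a zero of $Q$ of smallest dimension.

Individual components are obtained by fitting the $t$-model within $\mathcal A(F)$. Given a continuous spline basis $\mathbf b(t)$, write $\mu=\boldsymbol\theta^T\mathbf b$ and $\phi_k=\boldsymbol\eta_k^T\mathbf b$. Let $\mathbf H=[\boldsymbol\eta_1,\dots,\boldsymbol\eta_d]$, $\boldsymbol\Lambda=\operatorname{diag}(\lambda_k)$, $\mathbf B=[b_k(t_j)]$ and $\boldsymbol\Sigma=\mathbf{BH}\boldsymbol\Lambda\mathbf H^T\mathbf B^T+\sigma^2\mathbf I$ with $\sigma^2>0$. For $\nu\ge1$, let $\boldsymbol\xi(F)=(\boldsymbol\theta,\mathbf H,\boldsymbol\Lambda,\sigma^2)$ minimize
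$$
\mathrm E_F\left\{\log\det\boldsymbol\Sigma+(\nu+m)\log\frac{\nu+(\mathbf x-\mathbf B\boldsymbol\theta)^T\boldsymbol\Sigma^{-1}(\mathbf x-\mathbf B\boldsymbol\theta)}{\nu+\|\mathbf x\|^2}\right\} \tag{5}
$$
subject to $\mu+\operatorname{span}(\phi_1,\dots,\phi_d)=\mathcal A(F)$. The constraint is dropped if $Q$ has no zero.

For a sample of $n$ curves, let $\hat g(\mathbf t,\mathbf v)$ be the average of $e^{i\mathbf v^T\mathbf x}$ over the curves whose time vector is within $\delta_n$ of $\mathbf t$ in the maximum norm. It is zero if there are no such curves. Substituting $\hat g$ for $g$ gives $\hat Q$. Let $\hat{\mathcal A}$ be the space of a measurable minimizer of $\hat Q$ over a set $\mathcal K$ of $d$-dimensional frames that is compact in the supremum norm. Examples are the spline frames with bounded $\boldsymbol\theta$ and the frames in a Hölder ball.

## 4. Asymptotic properties

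Part (a) of the first theorem is the distribution-free result. Part (b) shows that the constraint preserves the conclusion of Gervini's Theorem 1 in the jointly spherical model.

**Theorem 1.** *Let $F_0$ follow (1) with errors satisfying (I) or (S), and use the corresponding version of $Q$.*

*(a) Let $X$ have any distribution. For every frame of dimension at most $\bar d$,*
$$
Q(\boldsymbol\varphi,F_0)=0\quad\Longleftrightarrow\quad \mathrm P(X\in\mathcal A_{\boldsymbol\varphi})=1 .
$$
*Hence $\mathcal A(F_0)=\mathcal A_0$ if $d_0\le\bar d$, and $Q$ has no zero if $d_0>\bar d$.*

*(b) Suppose that (2) holds with spline parameter $(\boldsymbol\theta_0,\mathbf H_0,\boldsymbol\Lambda_0)$, that $\mathbf e=\sigma_0\boldsymbol\varepsilon$ with $\sigma_0>0$, and that $(\mathbf z,\boldsymbol\varepsilon)$ is spherical with no atom at zero. Then (S) holds. With that version of $Q$ and any $m\ge2$,*
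$$
\boldsymbol\xi(F_0)=(\boldsymbol\theta_0,\mathbf H_0,\beta_0\boldsymbol\Lambda_0,\beta_0\sigma_0^2),
$$
*uniquely up to the choice of eigenbasis. The factor $\beta_0>0$ does not depend on the model parameter.*

No bound on $d_0$ is assumed in (a): the functional also detects when the dimension is too large. The next theorem shows that the number of measurements cannot be reduced by any method.

**Theorem 2.** *Let $d,m\ge1$. Fix any design and any error distribution, with errors independent of the curves. In each case below there are two random cubic splines that produce the same distribution of $(\mathbf t,\mathbf x)$.*

*(a) If $m<m^*(d)$, their principal spaces have dimensions $d$ and $d+1$.*

*(b) If $m<m^*(d)-1$, their principal spaces are different and both have dimension $d$.*

*Their score vectors have centrally symmetric densities and finite moments of every order less than one.*

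Independent normal errors satisfy both (I) and (S). Writing $m^*=m^*(d)$, the least $m$ that identifies the principal space of every $d$-dimensional model is therefore as follows.

| Errors | $d$ not known in advance | $d$ known |
|---|---|---|
| (I) | exactly $m^*$ | $m^*-1$ or $m^*$ |
| (S) | $m^*$ or $m^*+1$ | between $m^*-1$ and $m^*+1$ |

We next consider the sample version and its sensitivity to outlying curves. Let $\Delta(\mathcal A,\mathcal A')$ be the $L^2$ distance between the points of the two spaces nearest the origin, plus the operator-norm distance between the orthogonal projections on their direction spaces.

**Theorem 3.** *In the setting of Theorem 1(a), let $d=d_0\le\bar d$ and let $\mathcal K$ contain a frame of $\mathcal A_0$. Let $\delta_n\to0$ and $n\delta_n^m\to\infty$. For every $\eta>0$ there is $\alpha_0>0$ with the following property. If the sample is i.i.d. from $(1-\alpha)F_0+\alpha F_1$, where $\alpha\le\alpha_0$ and $F_1$ is any distribution with the same marginal for $\mathbf t$, then*
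$$
\mathrm P\{\Delta(\hat{\mathcal A},\mathcal A_0)\ge\eta\}\to0 .
$$
*In particular, $\hat{\mathcal A}$ is consistent when $\alpha=0$.*

## 5. Examples

### 5.1. Two measurements and two components

Ignore the errors and suppose that a candidate plane imposes the relation $U_1+U_2+U_3=0$, where $U_j=c_j\{X(s_j)-\mu(s_j)\}$. Only pairs of the $U_j$ are observed. However, for nonzero numbers,
$$
1\{v_1,v_2,v_3\text{ have the same sign}\}=\tfrac14\{1+\operatorname{sgn}(v_1v_2)+\operatorname{sgn}(v_1v_3)+\operatorname{sgn}(v_2v_3)\}. \tag{6}
$$
This is the classical identity behind trivariate orthant probabilities [see David (1953)]. It shows that the pairs determine how often the $U_j$ all fall on the same side of three thresholds. For thresholds with sum zero this never happens if the relation holds. If the relation fails, it happens with positive probability for some such thresholds.

### 5.2. Two measurements and three components

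A relation now involves four values. For $\mathbf u\in\mathbb R^4$ with order statistics $u_{(j)}$, the Appendix constructs a function $\chi$ such that
$$
\chi(\mathbf u)\cos(u_{(3)}-u_{(2)})\qquad\text{and}\qquad\chi(\mathbf u)\cos(u_{(3)}+u_{(2)})
$$
are characteristic functions. The coordinates sum to $0$ under the first distribution, and to $\pm2$ with equal probabilities under the second. If two entries of $\mathbf u$ vanish, then $u_{(2)}=0$ or $u_{(3)}=0$. So all bivariate marginals agree, and two measurements cannot tell whether the relation holds.

## 6. Conclusion and discussion

Fisher consistency for the principal space needs no assumption on the scores once the number of measurements is about two thirds of the dimension. Conditions (I) and (S) include the models with independent $t$ scores and errors that Gervini (2009) proposed for further study.

The threshold is exact for independent errors and unknown dimension. We have not decided whether knowing $d$ can save one measurement, or whether the extra measurement under (S) is necessary. We also prove no convergence rate or bound on the influence function. The estimator requires $m$-dimensional smoothing and a nonconvex minimization, and its numerical performance has not been studied.

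## Appendix: Proofs

### A.1. Proof of Theorem 1

For random variables $U_1,U_2,U_3$ with sum $S$, put
$$
\mathbf A_1=(U_1-S,U_2),\qquad \mathbf A_2=(U_1,U_2-S),\qquad \mathbf A_3=(U_1,U_2).
$$
The triangle $T$ with these vertices has area $S^2/2$. Let $\mathbf Z\in\mathbb R^2$ have characteristic function $(1-|a_1|)_+(1-|a_2|)_+$. Its density $f_Z$ is a product of Fejér densities, so it is continuous and positive at zero. For $\tau>0$ let $P_\tau=\int_{\tau T}f_Z\in[0,1]$. Then, for every realization of the $U_l$,
$$
\tau^{-2}P_\tau\to f_Z(\mathbf 0)S^2/2\qquad(\tau\to0). \tag{7}
$$

**Lemma 1.** *Let $W$ be a bounded real random variable. If, for each $\mathbf a\in[-\tau,\tau]^2$, $\mathrm E(We^{i\mathbf a^T\mathbf A_r})$ is the same for $r=1,2,3$, then $\mathrm E(WP_\tau)=0$.*

*Proof.* Take $\mathbf Z$ independent of $(U_1,U_2,U_3,W)$. The three signed measures $\mathrm E[W1\{\mathbf A_r-\mathbf Z/\tau\in\cdot\,\}]$ have Fourier transforms that agree on the square and vanish outside it. So they equal a single signed measure $M$, which is absolutely continuous.

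Give each $\mathbf y\in\mathbb R^2$ a third coordinate $y_3=-y_1-y_2$, and set
$$
\tilde U_1=U_1-Z_1/\tau,\qquad \tilde U_2=U_2-Z_2/\tau,\qquad \tilde U_3=U_3+(Z_1+Z_2)/\tau .
$$
These variables are almost surely nonzero. For $l\ne r$, the $l$th coordinate of $\mathbf A_r-\mathbf Z/\tau$ is $\tilde U_l$. Given $k\ne l$, choosing $r\notin\{k,l\}$ shows that
$$
\mathrm E\{W\operatorname{sgn}(\tilde U_k\tilde U_l)\}=\int\operatorname{sgn}(y_ky_l)\,dM .
$$
Also $\mathrm EW=M(\mathbb R^2)$. By (6),
$$
\mathrm E[W1\{\tilde U_1,\tilde U_2,\tilde U_3\text{ have the same sign}\}]=M\{y_1,y_2,y_3\text{ have the same sign}\}=0,
$$
since $y_1+y_2+y_3=0$. The $\tilde U_l$ are all positive or all negative exactly when $\mathbf Z/\tau$ is interior to $T$. Integrating over $\mathbf Z$ completes the proof. ∎

*Proof of part (a).* Fix the frame and $\mathbf s$, and take $U_l=\sum_{j\in I_l}c_j\{X(s_j)-\mu(s_j)\}$. Then
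$$
\mathbf u_r^T\{X(\mathbf t_r)-\mu(\mathbf t_r)\}=\sum_l(a_l-a_r)U_l=\mathbf a^T\mathbf A_r .
$$
By (3) and the Gram determinant formula,
$$
\int S^2\,d\mathbf s=N!\,\operatorname{dist}_{L^2}(X,\mathcal A_{\boldsymbol\varphi})^2. \tag{8}
$$

Under (I), let $\kappa$ be the characteristic function of $e_1$, which is real, and let $f_r=\mathrm Ee^{i\mathbf a^T\mathbf A_r}$. Then $G_r=f_r\prod_j\kappa(u_{rj})$ and $E_r=\prod_j\kappa(u_{rj})^2$. Therefore
$$
D_r=E_rE_3(f_r^2-f_3^2). \tag{9}
$$
Under (S), orthogonal invariance gives
$$
G_r=\mathrm E\big(e^{i\mathbf a^T\mathbf A_r}e^{i\mathbf v^T\mathbf e}\big)\quad\text{for every }\mathbf v\in\mathbb R^m\text{ with }\|\mathbf v\|=y+\max_l\|\mathbf u_l\|. \tag{10}
$$

If $X\in\mathcal A_{\boldsymbol\varphi}$ almost surely, then $S=0$ by (3). The $\mathbf A_r$ coincide, and $Q=0$ by (9) or (10).

Conversely, suppose $Q=0$. By continuity, $D_1=D_2=0$ for all $(\mathbf s,\mathbf a,y)$. By (8) and Tonelli's theorem, it suffices to show that $S=0$ almost surely for each fixed $\mathbf s$.

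Under (I), take $\tau$ so small that every $E_r$ and $\operatorname{Re}f_r$ is positive on $[-\tau,\tau]^2$. Then (9) gives $f_1=f_2=f_3$ there. Lemma 1 with $W=1$ yields $\mathrm EP_\tau=0$ for all small $\tau$. By (7) and Fatou's lemma, $\mathrm ES^2=0$.

Under (S), we have $\max_l\|\mathbf u_l\|\le2\tau\|\mathbf c\|$ on $[-\tau,\tau]^2$. So the expectation in (10) does not depend on $r$ whenever $\mathbf a$ is in this square and $\|\mathbf v\|\ge2\tau\|\mathbf c\|$. Let $\Gamma$ be the standard normal distribution on $\mathbb R^m$. By Fubini's theorem, Lemma 1 applies to the bounded real variable
$$
W_\tau=\int_{\|\mathbf v\|\ge2\tau\|\mathbf c\|}e^{i\mathbf v^T\mathbf e}\,d\Gamma(\mathbf v).
$$
The omitted ball has measure $O(\tau^m)$, so $|W_\tau-e^{-\|\mathbf e\|^2/2}|\le C\tau^m$ for a constant $C$. Hence
$$
0\le\mathrm E\big(e^{-\|\mathbf e\|^2/2}P_\tau\big)\le C\tau^m\,\mathrm EP_\tau=o(\tau^2),
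$$
because $m\ge2$ and $\mathrm EP_\tau\to0$ by bounded convergence. Now (7) and Fatou's lemma give $\mathrm E(e^{-\|\mathbf e\|^2/2}S^2)=0$.

Thus the zeros of $Q$ are exactly the frames of dimension at most $\bar d$ whose space contains $\mathcal A_0$. The remaining assertions follow. ∎

*Proof of part (b).* Joint sphericity implies (S), and it implies that $\mathcal A_0$ has dimension $d$. By (a), the constraint in (5) is either absent or satisfied by the stated parameter. It is therefore enough to find the unconstrained minimizer.

We use the following fact [Dümbgen, Pauly and Schweizer (2015), extending Kent and Tyler (1991)]. If $\nu\ge1$ and a distribution on $\mathbb R^m$ gives no mass to any affine hyperplane, then its expected $t_\nu$ loss has a unique minimizer over all location vectors and positive definite scatter matrices.

The vector $\boldsymbol\varepsilon$ satisfies this condition. By orthogonal invariance, its minimizer is $(\mathbf 0,\beta_0\mathbf I)$ for some $\beta_0>0$. Given $\mathbf t$, the vector $\mathbf x$ is distributed as $\mathbf B\boldsymbol\theta_0+\boldsymbol\Sigma_0^{1/2}\boldsymbol\varepsilon$. By affine equivariance, the conditional loss is uniquely minimized at $(\mathbf B\boldsymbol\theta_0,\beta_0\boldsymbol\Sigma_0)$.

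The stated parameter attains this minimum for every $\mathbf t$. Any other minimizer must give the same pair for almost every $\mathbf t$, and hence for every $\mathbf t$ by continuity. The location determines $\boldsymbol\theta$. The off-diagonal entries of the scatter determine $\sum_k\lambda_k\phi_k(s)\phi_k(t)$, and the diagonal then determines $\sigma^2$. ∎

### A.2. Proof of Theorem 2

Call a function on a Euclidean space *piecewise linear* if it is continuous and the space is a finite union of polyhedral cones on each of which it is linear.

The next lemma is modelled on a theorem of Ruzsa and Székely (1983): an integrable function with positive integral becomes nonnegative after convolution with a suitable nonzero nonnegative function. We prove the version we need directly.

**Lemma 2.** *Let $p_0$ be odd and $q_0$ even, both piecewise linear on a Euclidean space $V\ne\{\mathbf 0\}$. There is a function $\chi$ such that $\chi e^{ip_0}$, $\chi e^{-ip_0}$ and $\chi\cos q_0$ are characteristic functions of densities on $V$ with finite moments of every order less than one.*

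*Proof.* Choose a real, even $\zeta\in C_c^\infty(V)$ that equals one on a ball $B$ about zero, with $|q_0|\le1$ on its support. Set
$$
\psi_1=i\zeta p_0,\qquad\psi_2=-\psi_1,\qquad\psi_3=\zeta\log\cos q_0 .
$$
Each $\psi_j$ is Lipschitz and compactly supported, with $\psi_j(\mathbf 0)=0$ and $\psi_j(-\mathbf u)=\overline{\psi_j(\mathbf u)}$. Its inverse Fourier transform $w_j$ is therefore real and bounded.

Each first partial derivative of $\psi_j$ is almost everywhere a finite sum of terms $f1_C$, with $f\in C_c^\infty$ and $C$ a polyhedral cone. By M. Riesz's theorem on the Hilbert transform, the indicator of a half-space is a bounded Fourier multiplier on $L^r$ for $1<r<\infty$ [see Grafakos (2014)]. So is $1_C$, being a finite product of such indicators. It follows that $\|\mathbf x\|w_j(\mathbf x)\in L^r$ for all these $r$.

Let $0\le\gamma<1$, and choose $r$ whose conjugate exponent satisfies $(1-\gamma)r'>\dim V$. Hölder's inequality gives
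$$
\int_{\|\mathbf x\|>1}\|\mathbf x\|^\gamma|w_j|\le\Big(\int\|\mathbf x\|^r|w_j|^r\Big)^{1/r}\Big(\int_{\|\mathbf x\|>1}\|\mathbf x\|^{-(1-\gamma)r'}\Big)^{1/r'}<\infty. \tag{11}
$$
In particular $w_j\in L^1$, and $\psi_j(\mathbf u)=\int(e^{i\mathbf u^T\mathbf x}-1)w_j(\mathbf x)\,d\mathbf x$.

Let $\chi_0$ be a smooth characteristic function supported in $B$, such as the normalized autocorrelation of a small bump function. Its distribution has a density and all moments. Put $w=|w_1|+|w_3|$ and
$$
\chi(\mathbf u)=\chi_0(\mathbf u)\exp\int(e^{i\mathbf u^T\mathbf x}-1)w(\mathbf x)\,d\mathbf x .
$$
Since $\chi$ vanishes outside $B$, the three functions in the statement are $\chi e^{\psi_j}$, $j=1,2,3$. Each is $\chi_0$ times the compound Poisson characteristic function with integrable intensity $w+w_j\ge0$. The moment assertion follows from (11) and the subadditivity of $\|\mathbf x\|^\gamma$. ∎

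**Lemma 3.** *Let $L$ be a proper subspace of $\mathbb R^N$, let $V=L^\perp$, and let $\mathbf 0\ne\mathbf h\in L$. Suppose that $p$ is odd, $q$ is even, both are piecewise linear, and*

*(i) $p(\mathbf u+\mathbf l)=p(\mathbf u)+\mathbf h^T\mathbf l$ and $q(\mathbf u+\mathbf l)=q(\mathbf u)$ for all $\mathbf u\in\mathbb R^N$ and $\mathbf l\in L$;*

*(ii) $|p(\mathbf u)|=|q(\mathbf u)|$ whenever $\mathbf u$ has at most $m$ nonzero entries.*

*Then there are random vectors $\mathbf Y$ and $\mathbf Y'$ with the same $m$-dimensional coordinate marginals. They have centrally symmetric densities on $V$ and on $V+\mathbb R\mathbf h$, respectively, and finite moments of every order less than one.*

*Proof.* Let $\Pi$ be the orthogonal projection on $V$. Apply Lemma 2 to the restrictions $p_0,q_0$ of $p,q$ to $V$. By (i), $p(\mathbf u)=\mathbf h^T\mathbf u+p_0(\Pi\mathbf u)$ and $q(\mathbf u)=q_0(\Pi\mathbf u)$.

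Thus $\chi(\Pi\mathbf u)\cos q(\mathbf u)$ is the characteristic function of a density on $V$. Likewise $\chi(\Pi\mathbf u)\cos p(\mathbf u)$ is that of an equal mixture of densities on $V+\mathbf h$ and $V-\mathbf h$. By (ii), the two distributions have the same $m$-dimensional marginals.

Multiply each random vector by an independent standard normal scalar. This preserves the equality of marginals and the finiteness of the moments, and it produces the stated densities. ∎

Now set $N=d+1$ and $k=N-m$. Choose cubic B-splines $b_1,\dots,b_N$ with disjoint supports in $[0,1]$, and map a vector $\mathbf Y$ to the curve $\sum_jY_jb_j$. This map is linear and injective. The values of the curve at any $m$ times involve at most $m$ coordinates of $\mathbf Y$. Vectors with equal $m$-dimensional marginals therefore give the same distribution of $(\mathbf t,\mathbf x)$, and it remains to construct such vectors.

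*Proof of part (a).* Here $3m<2N$, that is, $3k\ge N+1$. Take $L=\mathbb R\mathbf 1$, $\mathbf h=(2/N)\mathbf 1$ and
$$
p(\mathbf u)=u_{(k)}+u_{(N+1-k)},\qquad q(\mathbf u)=|u_{(k)}-u_{(N+1-k)}| .
$$
These functions are piecewise linear, have the required parity and satisfy (i).

If $\mathbf u$ has at most $m$ nonzero entries, its ordered list contains $k$ consecutive zeros, starting at some position $j\le N+1-k$. If $j\le k$, this run includes position $k$. Otherwise $j+k-1\ge2k\ge N+1-k$, so it includes position $N+1-k$. In both cases (ii) holds. Lemma 3 gives principal spaces of dimensions $d$ and $d+1$. ∎

*Proof of part (b).* Here $3m\le2d-2$, that is, $3k\ge N+4$.

We use a standard extension fact. A function on a finite union of polyhedral cones that is linear on each of them extends to a piecewise linear function on the whole space. To see this, take a complete simplicial fan in which each given cone is a union of members, assign zero on the rays outside the given cones, and interpolate linearly. Taking the odd or even part of the extension preserves the parity of the original function.

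Let $L$ be spanned by $(1,\dots,1)$ and $(1,2,\dots,N)$, let $V=L^\perp$, and fix $\mathbf 0\ne\mathbf h\in L$. Say that $\mathbf l\in L$ *fits* $\mathbf u$ if they agree in at least $k$ coordinates. Distinct elements of $L$ agree in at most one coordinate. Since $3k-3>N$, at most two elements fit any $\mathbf u$.

For a set $K$ of $k$ indices, let $R_K\supseteq L$ be the subspace of vectors that agree on $K$ with an element of $L$. Denote that element by $\mathbf l_K(\mathbf u)$. It is linear in $\mathbf u$, and $\mathbf l_K(\mathbf l)=\mathbf l$ on $L$. Define
$$
p(\mathbf u)=\tfrac12\mathbf h^T\{\mathbf l_K(\mathbf u)+\mathbf l_{K'}(\mathbf u)\}\qquad\text{for }\mathbf u\in R_K\cap R_{K'},\ |K\cap K'|\le1. \tag{12}
$$

This does not depend on the pair $K,K'$. If $\mathbf l_K(\mathbf u)\ne\mathbf l_{K'}(\mathbf u)$, these are the only two elements that fit $\mathbf u$. If they are equal, their common value agrees with $\mathbf u$ in at least $2k-1$ coordinates, and no other element fits because $3k-2>N$. In both cases (12) is the average of $\mathbf h^T\mathbf l$ over all $\mathbf l$ that fit $\mathbf u$.

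Restrict (12) to $V$ and extend it to an odd piecewise linear function $p_0$ on $V$. If there are no pairs as in (12), take $p_0=0$. Then $p(\mathbf u)=\mathbf h^T\mathbf u+p_0(\Pi\mathbf u)$ extends (12) to $\mathbb R^N$ and satisfies (i).

Next define
$$
q(\mathbf u)=|p(\mathbf u)-\mathbf h^T\mathbf l_K(\mathbf u)|\qquad\text{for }\mathbf u\in R_K .
$$
The definitions agree on $R_K\cap R_{K'}$. Indeed, if $|K\cap K'|\ge2$ then $\mathbf l_K=\mathbf l_{K'}$ there. Otherwise both values equal $\frac12|\mathbf h^T(\mathbf l_K-\mathbf l_{K'})|$ by (12). The function $q$ is even, invariant under $L$, and piecewise linear on each $R_K$. Extending its restriction to $V$ and composing with $\Pi$ gives an even piecewise linear extension that satisfies (i).

If $\mathbf u$ has at most $m$ nonzero entries, it vanishes on some $K$. Then $\mathbf l_K(\mathbf u)=\mathbf 0$, so (ii) holds.

Apply Lemma 3 to two linearly independent vectors $\mathbf h_1,\mathbf h_2\in L$, obtaining pairs $(\mathbf Y_1,\mathbf Y_1')$ and $(\mathbf Y_2,\mathbf Y_2')$. With independent summands, $\mathbf Y_1'+\mathbf Y_2$ and $\mathbf Y_1+\mathbf Y_2'$ have the same $m$-dimensional marginals. They have the required moments, and centrally symmetric densities on $V+\mathbb R\mathbf h_1$ and $V+\mathbb R\mathbf h_2$. These are different spaces of dimension $d$. ∎

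### A.3. Proof of Theorem 3

Let $g$ and $Q$ refer to $F_0$, and let $\alpha<1$. Fix $\mathbf t$ and $R<\infty$. The number of curves in the window around $\mathbf t$ is binomial with mean at least a constant times $n\delta_n^m$, so it tends to infinity in probability. The contaminated fraction of these curves tends to $\alpha$, because $F_0$ and $F_1$ have the same design.

Condition on the times and the contamination labels. By Chebyshev's inequality and continuity of $g$, the average of $e^{i\mathbf v^T\mathbf x}$ over the clean curves in the window tends in probability to $g(\mathbf t,\mathbf v)$ for each $\mathbf v$. The oscillation of this average over $\|\mathbf v-\mathbf v'\|\le\rho$ has expectation at most
$$
\mathrm E\min\{2,\rho(\sqrt m\|X\|_\infty+\|\mathbf e\|)\},
$$
which tends to zero with $\rho$. Using a finite net, we obtain
$$
\sup_{\|\mathbf v\|\le R}|\hat g(\mathbf t,\mathbf v)-g(\mathbf t,\mathbf v)|\le2\alpha+o_P(1). \tag{13}
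$$

Now fix $(\mathbf s,\mathbf a,y)$. Apart from factors of modulus one, $D_r$ is a difference of two products of at most $m+2$ values of $g$. Their time arguments do not depend on the frame, and their frequency arguments are bounded over $\mathcal K$. Since $|g|,|\hat g|\le1$, (13) gives
$$
\sup_{\mathcal K}|\hat D_r-D_r|\le4(m+2)\alpha+o_P(1).
$$
The left side is at most $4$. Bounded convergence and Fubini's theorem then yield
$$
\sup_{\mathcal K}|\hat Q-Q|\le8(m+2)\alpha+o_P(1).
$$

Both $Q$ and $\hat Q$ are continuous on $\mathcal K$ by dominated convergence, so a minimizer $\hat{\boldsymbol\varphi}$ exists. Since $Q$ vanishes at a frame of $\mathcal A_0$,
$$
Q(\hat{\boldsymbol\varphi},F_0)\le16(m+2)\alpha+o_P(1).
$$
The set $\{\boldsymbol\varphi\in\mathcal K:\Delta(\mathcal A_{\boldsymbol\varphi},\mathcal A_0)\ge\eta\}$ is compact, and we may assume it is nonempty. By Theorem 1(a), the minimum $q_\eta$ of $Q$ on this set is positive. The theorem follows with $\alpha_0=q_\eta/\{17(m+2)\}$. ∎
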